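# Any Bandwagon Can Win: Convergence and chaos in a multi-party lifetime utility model with crowding

Claude

*Autonomous unpublished manuscript*

**Abstract.** How irregular can the equilibrium history of a society of rational conformists be? In the two-party mean field game of Dai Pra, Sartori and Tolotti, numerical evidence shows that crowding produces cycles. We allow $q$ parties, keeping the rule that a larger party is harder to join. Let $\mu$ be the mobility, $\lambda$ the discount rate, $\epsilon$ the strength of crowding, and $\chi=\epsilon^2\mu/\lambda^2$. If $\chi\le 1/4$, party shares converge in every equilibrium, for every $q$. If $\chi$ exceeds an absolute constant and $q\ge3\sqrt\chi$, the equilibrium dynamics has positive topological entropy. Three parties suffice when $0<\epsilon<1$ and $\mu$ lies in an interval just below the separatrix value of the two-party model. There, from any initial distribution not too close to unanimity, every infinite succession of winning parties occurs in some equilibrium.

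**Keywords:** Chaos; Consensus; Mean field games; Multiple equilibria; Opinion dynamics

## Introduction

A population whose members only want to side with the majority might be expected to settle down. Dai Pra, Sartori and Tolotti [3] questioned this with a game in which forward-looking agents pay a quadratic cost to switch between two parties. With constant mobility they exclude cycles. With crowding they find numerically a periodic equilibrium, above a mobility $\hat\mu$ at which the two consensus states are joined by a separatrix. Their dynamics is planar, which leaves no room for chaos.

We ask how little mobility can sustain perpetual change, and how complicated that change can be, when the number of parties is unrestricted. Both questions are governed by the index $\chi=\epsilon^2\mu/\lambda^2$. Below one absolute constant, shares always converge. Above another, the game is chaotic if there are enough parties. The main construction works just below $\hat\mu$, for $0<\epsilon<1$, and produces almost unanimous majorities in any prescribed order.

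Periodic solutions are known in other mean field games; see [2]. The closest model is the two-state game of Höfer and Soner [6], which has periodic equilibria under an ergodic cost. Rezaei Lori and Grover [10] study many branches of finite-horizon solutions through a reduced four-dimensional model. Chaos is known for learning rules in rock–paper–scissors [11], and for discounted optimal growth with payoffs designed for the purpose [1]. Here agents have perfect foresight, parties are interchangeable, and the only reward is conformity.

Three earlier ideas enter the proofs. The Hamiltonian serves as a Lyapunov function for discounted potential games in Hofbauer and Sorger [4]; see also Höfer [5] for mean field games. We measure how much crowding this argument tolerates. Symbolic dynamics near symmetric homoclinic cycles was found by Matthies [9] and studied in general by Homburg, Jukes, Knobloch and Lamb [7]. Gluing pieces of orbits with one scalar mismatch per passage is Lin's method [8]. The results of [7, 9] concern smooth vector fields under nondegeneracy assumptions. Our field is only Lipschitz, and we need estimates uniform as $\epsilon\to0$, so we give a direct construction.

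## The microscopic model

Each of $N$ agents belongs to one of $q\ge2$ parties. Let $x_j$ be the share of party $j$. An agent of party $i$ chooses the rates $u_j\ge0$ at which she moves to the parties $j\neq i$. She earns

$$2x_i-1-\sum_{j\ne i}\frac{u_j^2}{2\mu_j},\qquad \mu_j=\mu(1+\epsilon-2\epsilon x_j),$$

per unit time, discounted at rate $\lambda>0$. Here $\mu>0$ and $\epsilon\in[0,1]$, and $u_j=0$ is required if $\mu_j=0$.

For two parties $\sigma=\pm1$ with mean opinion $m$, the reward for conformity is $\sigma m$ and the mobility is $\mu(1+\epsilon\sigma m)$. This is exactly the crowding model of [3]. Other extensions to $q>2$ are possible. Our results concern this one, in its mean field limit.

## The macroscopic model

Let $\Delta$ be the simplex of shares and $V_i(t)$ the value of belonging to party $i$. The optimal rates are $\mu_j(V_j-V_i)^+$, and the mean field system is

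$$\begin{aligned}\dot V_i&=\lambda V_i-(2x_i-1)-\tfrac12\sum_j\mu_j[(V_j-V_i)^+]^2,\\ \dot x_i&=\sum_j\big[\mu_ix_j(V_i-V_j)^+-\mu_jx_i(V_j-V_i)^+\big].\end{aligned}\tag{1}$$

An *equilibrium* is a solution on $[0,\infty)$ with $x\in\Delta$ and $V$ bounded. Dynkin's formula shows that the rates above are then optimal, as in [3, Appendix A].

The shares and the differences $V_i-V_j$ form a closed system, and it suffices to find bounded solutions of that system. Indeed, given one, the first line of (1) is a linear equation for $V_i$ with a unique bounded solution. The resulting differences are the given ones, because the discrepancy is bounded and solves $\dot d=\lambda d$.

The initial points of bounded solutions of the closed system form a compact, forward invariant set, by (4) below. We call the game *chaotic* if the flow on this set has positive topological entropy.

## Mobility regimes: convergence & chaos

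The proofs are in Appendices A and B. Recall that $\chi=\epsilon^2\mu/\lambda^2$.

### Low mobility

**Theorem 1.** *Let $q\ge2$, $\epsilon\in[0,1]$ and $\chi<(1+\epsilon)/4$. In every equilibrium, $x(t)$ converges to the uniform distribution on some set of parties.*

### Near the separatrix

For $0<\epsilon<1$, Lemma 1 defines the separatrix value $\hat\mu=\hat\mu(\lambda,\epsilon)$ of [3] rigorously and shows that

$$\epsilon^2\hat\mu/\lambda^2\to4\qquad\text{as }\epsilon\to0.\tag{2}$$

An *itinerary* is a sequence of parties $a_0,a_1,\dots$ with $a_{n+1}\ne a_n$.

**Theorem 2.** *For each $\alpha\in(0,1/8]$ there is $c_\alpha\in(0,1)$ with the following property. Let*

$$q\ge2,\qquad 0<\epsilon\le1-\alpha,\qquad(1-c_\alpha)\hat\mu<\mu<\hat\mu .$$

*There are $0<T^-<T^+<\infty$, depending only on $\alpha,\lambda,\mu,\epsilon$, such that for every itinerary and every $\xi\in\Delta$ with $\max_i\xi_i\le1-\alpha$, there are an equilibrium with $x(0)=\xi$ and times $0=t_0<t_1<\cdots$ satisfying:*

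* *(a) $T^-\le t_{n+1}-t_n\le T^+$;*
* *(b) $x_{a_n}$ is nondecreasing on $[t_n,t_{n+1}]$, and $x_{a_n}(t_{n+1})\ge1-\alpha$;*
* *(c) $x_{a_{n-1}}+x_{a_n}\ge1-\alpha$ on $[t_n,t_{n+1}]$, for $n\ge1$.*

*Every periodic itinerary is also realized by a periodic equilibrium, whose initial distribution is not prescribed. For $q\ge3$ the game is chaotic, with entropy at least $\log(q-1)/T^+$.*

The first winner may have no initial members. By (2), as $\epsilon\to0$ the bound in Theorem 1 cannot be raised by a factor greater than $16$, even if one only wants to exclude chaos among three parties. For $q=2$ the theorem gives a cycle below $\hat\mu$, where the numerical picture of [3] shows only consensus.

### High mobility

With enough parties, $\mu$ does not have to be tuned.

**Theorem 3.** *There is an absolute constant $\chi_0$ such that the game is chaotic whenever $\epsilon\in(0,1]$, $\chi\ge\chi_0$ and $q\ge3\sqrt\chi$. More precisely, there is an integer $r\le\sqrt\chi$ such that, for any $p\ge3$ disjoint blocs of $r$ parties, the conclusions of Theorem 2 hold for the shares of the blocs, with $\alpha=1/8$ and $p$ in place of $q$.*

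The mechanism can be described through an energy $H$, equal to $1$ at stationary unanimity. Discounting feeds this energy and crowding drains it. At $\hat\mu$ the two effects cancel over a complete change of majority. Slightly below $\hat\mu$, each change reduces the deficit $1-H$ by a small amount. The deficit then compounds at the discount rate while society lingers near unanimity. A reign of suitable length restores it, whichever party is expected to win next.

Theorem 3 holds because a bloc behaves like a single party with weaker crowding. Each bloc size gives an interval of chaotic mobilities. These intervals eventually overlap, since $c_\alpha$ does not depend on $\epsilon$.

## Conclusions

When the number of parties is unrestricted, the mobility needed for perpetual change and the mobility sufficient for chaos are both of order $\lambda^2/\epsilon^2$. In the regime of Theorem 2, initial shares away from unanimity place no restriction on the order of future winners.

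We have not shown that these equilibria are attracting, or that they are limits of exact $N$-player equilibria. The best constant in Theorem 1 is also left open.

## Appendix A. The energy and the separatrix

Multiplying $t$ and $V$ by $\sqrt\mu$ replaces $(\lambda,\mu)$ by $(\ell,1)$, where $\ell=\lambda/\sqrt\mu$. We use these units until the proof of Theorem 3. Put

$$g(y)=1-\epsilon+2\epsilon y,\qquad g_j=g(1-x_j),\qquad F(y,z)=\ell z+4y-2+\tfrac12g(y)z^2,$$

and let $z_*$ be the positive root of $F(0,\cdot)$. Differential inequalities for Lipschitz functions are meant almost everywhere.

Define

$$e_j=\tfrac12\sum_ix_i[(V_j-V_i)^+]^2,\qquad H=\sum_i x_i^2+\sum_jg_je_j .$$

If the $g_j$ are treated as given functions of time, (1) reads $\dot x_i=\partial_{V_i}H$ and $\dot V_i=\ell V_i+1-\partial_{x_i}H$. Each $e_j$ is homogeneous of degree two in $V$ and depends only on differences. Hence

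$$\dot H=\sum_j(2\ell g_j+\dot g_j)e_j .\tag{3}$$

*Proof of Theorem 1.* The range $D=\max V-\min V$ satisfies $\dot D\ge F(0,D)$. Since it is bounded,

$$\max V-\min V\le z_* .\tag{4}$$

Thus $\dot g_j=-2\epsilon\dot x_j\ge-2\epsilon g_jz_*$, and

$$\dot H\ge2(\ell-\epsilon z_*)\sum_jg_je_j .$$

We have $\ell>\epsilon z_*$: for $\epsilon>0$ this means $F(0,\ell/\epsilon)>0$, which is the hypothesis.

So $H$ is nondecreasing, and $\sum_jg_je_j=0$ on the $\omega$-limit set of the solution. Along orbits in that set, $x$ is constant and every occupied party has maximal value. (If $x_i>0$, then $g_j>0$ for all $j\neq i$.) For two occupied parties we get $0=\dot V_i-\dot V_k=-2(x_i-x_k)$. Every limit point of $x(t)$ is therefore uniform on its support. There are finitely many such distributions, and the limit set is connected. ∎

From now on $0<\epsilon\le1-\alpha$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\alpha$. Note that $\alpha\le g\le2$ and $z_*\le2/\sqrt\alpha$. By convexity,

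$$F(y,z)\le-2(z_*-z)/z_*+Cy\qquad(0\le z\le z_*).\tag{5}$$

For $\ell\ge0$, define $K$ and $Z$ by

$$g(y)K'(y)=2-4y-\ell Z(y),\qquad Z(y)=\sqrt{2K(y)^+/y},\qquad K(0)=0,\tag{6}$$

and set $\delta=-K(1)$. A solution on $[0,1]$ exists by Peano's theorem, after substituting $y=s^2$. It is unique because the right side is nonincreasing in $K$. We have $K>0$ on $(0,1/2)$ and $K'<0$ on $(1/2,1]$. Hence $\{Z>0\}$ is an interval with left endpoint $0$, on which

$$g(y)\,y\,(Z^2)'=-2F(y,Z).\tag{7}$$

For two parties, let $y$ be the share of the less valuable one and $z$ the gap in value. Then $\dot y=-g(y)yz$ and $\dot z=F(y,z)$. So the graph of $Z$ is the orbit leading to consensus, and the separatrix of [3] occurs when $\delta=0$.

**Lemma 1.**

1. *$Z$ is nonincreasing, $F(y,Z)\ge0$ where $Z>0$, and $0\le z_*-Z(y)\le Cy$.*
2. *If $\delta\ge0$, then $Z(y)^2\ge1-y-4\delta$.*
3. *$\delta$ vanishes at exactly one value $\hat\ell$, and $0<\delta\le C(\ell-\hat\ell)$ for $\ell>\hat\ell$. Moreover $\hat\ell\le2$, $\hat\ell\asymp\epsilon$, and $\hat\ell/\epsilon\to1/2$ as $\epsilon\to0$.*

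We set $\hat\mu=\lambda^2/\hat\ell^2$, which gives (2).

*Proof.* 1. Let $\varphi=F(y,Z)$. Then $\varphi'=4+\epsilon Z^2+(\ell+gZ)Z'$, which is positive wherever $\varphi<0$, by (7). If $\varphi(y_0)<0$, then $\varphi\le\varphi(y_0)$ on $(0,y_0]$, and (7) forces $Z^2\to-\infty$ at $0$. Thus $\varphi\ge0$ and $Z$ is nonincreasing.

Since $K'\le2/g(0)$, $Z$ is bounded. So $(Z^2)'$ is integrable at $0$, and (7) gives $F(0,Z(0+))=0$, that is, $Z(0+)=z_*$. The remaining bound follows from (5) and $\varphi\geq0$.

2\. For $y\ge1/2$, integrating (6) from $y$ to $1$ gives $K(y)\ge y(1-y)-\delta$. For $y<1/2$ use monotonicity.

3\. For $\ell<\ell'$, the difference $D=K_\ell-K_{\ell'}$ satisfies

$$gD'=(\ell'-\ell)Z_\ell-\ell'(Z_\ell-Z_{\ell'}).$$

This gives first $D\ge0$ and then $D\le C(\ell'-\ell)$. At $\ell=0$ we have $\delta<0$, because $g$ is increasing. If $\delta\le0$, the bound in part 2 gives $1\le Z(1/2)\le z_*$, so $\ell\le2$. Hence $\delta$ has a zero in $(0,2]$.

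If $\ell$ is any zero, then $Z_\ell\ge\sqrt{1-y}$, and on $[1/2,1)$

$$gD'\ge(\ell'-\ell)\sqrt{1-y}-4\ell'D/\sqrt{1-y}.$$

The coefficient of $D$ is integrable, so $D(1)>0$. This proves uniqueness and the sign of $\delta$.

At $\hat\ell$, integrating (6) by parts gives $\hat\ell\int_0^1Z=\epsilon\int_0^1yZ^2$. Since $\sqrt{1-y}\le Z\le z_*$, we get $\hat\ell\asymp\epsilon$. As $\epsilon\to0$, (6) then yields $Z\to2\sqrt{1-y}$ boundedly, so $\hat\ell/\epsilon\to(2/3)/(4/3)$. ∎

## Appendix B. Construction of the equilibria

Assume $\hat\ell<\ell\le\frac32\hat\ell$. Then $\ell\le3$, $\ell\asymp\epsilon$ and $z_*\ge1/2$. Put

$$\kappa=g(0)z_*\asymp1,\qquad\nu=\kappa+\ell .$$

In Lemmas 2–5, the length $T$ is large and the quantities $\delta,\eta$ are small, in a way depending only on $\alpha$.

### A constrained reign

We first force a party $b$ to win on an interval $[0,T]$. Later we choose the data so that the constraints are inactive.

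Here $i,j,k$ range over parties other than $b$. Write $y=1-x_b$, let $z_i$ stand for $V_b-V_i$, and put

$$\underline z=\min_iz_i,\qquad\Lambda(z)=\sum_j(\max_iz_i-z_j),\qquad f(t)=\tfrac1{32}\min\{t,1,T-t\}.$$

The constrained system is

$$\dot z_i=\ell z_i+2(\tilde x_i-x_b)+\tfrac12g(y)(z_i^+)^2+\tfrac12\sum_jg_j[(z_i-z_j)^+]^2,\qquad z(T)=\zeta,\tag{8}$$

$$\dot x_i=-g(y)\max\{z_i,f\}\,x_i+\sum_j\big[g_ix_j(z_j-z_i)^+-g_jx_i(z_i-z_j)^+\big],\qquad x(0)=\xi.\tag{9}$$

In the opening reign, $\tilde x=x$. A later reign has an outgoing party $a\neq b$. There we set $\tilde x_i=\min\{x_i,x_a\}$ for $t\le T-\sqrt T$, and $\tilde x_i=x_i$ afterwards. Wherever $\underline z\ge f$ and $\tilde x=x$, equations (8)–(9) are the closed system derived from (1).

We require $\xi_b\le1-\alpha$. We call $\zeta$ *admissible* if $0\le\zeta_i\le z_*$ and $\Lambda(\zeta)\le\Lambda_0$, with $\Lambda_0$ as in the next lemma. Let $\tau=96/\alpha$.

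**Lemma 2.** *There is a constant $\Lambda_0$ with the following property. Let $\zeta$ be admissible, and let $x$ be any continuous path in $\Delta$ with $y\le1/4$ on $[\tau,T]$. Then (8) has a unique solution on $[0,T]$, and*

$$-2\tau\le z_i\le z_*,\qquad|\dot z_i|+\Lambda(z)\le C,\qquad\Lambda(z(0))\le\Lambda_0-z_* .$$

*The solution of (9) driven by this $z$ has $\sum_i|\dot x_i|\le C$. Its $y$ is nonincreasing and at most $2e^{-\alpha t/32}$, hence at most $1/4$ on $[\tau,T]$.*

*Proof.* The following a priori bounds also give existence. If $z_i>z_*$, then $\dot z_i\ge F(0,z_i)>0$, which is incompatible with $\zeta_i\le z_*$. Next,

$$\dot{\underline z}\le F(y,\underline z^+).\tag{10}$$

The right side is at most $-1/2$ when $y\le1/4$ and $\underline z\le1/8$. Since $\underline z(T)\ge0$,

$$\underline z(t)\ge\min\{1/8,(T-t)/2\}\qquad\text{if }y\le1/4\text{ on }[t,T].\tag{11}$$

It is at most $2$ when $\underline z\le0$, so $\underline z\ge-2\tau$.

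Subtracting two equations in (8) gives

$$(z_i-z_k)(t)=G(t,T)(\zeta_i-\zeta_k)+2\int_t^TG(t,s)(\tilde x_k-\tilde x_i)(s)\,ds.\tag{12}$$

Here $G(t,s)=\exp(-\int_t^s\psi_{ik})$, where the difference quotient $\psi_{ik}$ satisfies

$$\ell+g(0)\underline z^+\le\psi_{ik}\le C+2\Lambda(z).$$

By (11), $G(t,s)\le Ce^{-c(s-t)}$. Summing positive parts over $k$ yields

$$\Lambda(z(t))\le C_0\Lambda_0e^{-c(T-t)}+C_0\sup_{s\ge t}y(s),\tag{13}$$

with $c,C_0$ independent of $\Lambda_0$. Take $\Lambda_0=C_0+1+2/\sqrt\alpha$. The bounds on $\Lambda$, and hence on the derivatives, follow for large $T$. Finally, $\dot y\le-\alpha fy$ in (9). ∎

In Lemmas 3–5, $(x,z)$ solves the coupled system (8)–(9) with admissible $\zeta$. Write $\omega(t)=e^{-ct}+e^{-c(T-t)}$ with a sufficiently small constant $c$. Thus $\int_0^T\omega\le C$.

**Lemma 3.**

1. *$y+(z_*-\underline z)+\Lambda(z)\le C\omega$, $\;y\asymp e^{-\kappa t}$, and $e^{-C(s-t)}\le G(t,s)\le Ce^{-\nu(s-t)}$.*
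2. *Let $\theta=4\delta+C_1e^{-\nu T}$ for a suitable constant $C_1$, and let $s_0$ be the first time at which $x_b\ge2\theta$. Then $s_0\le16\sqrt\theta$, and $\underline z\ge f$ on $[s_0,T]$.*
3. *If every party has initial share at most $1-\alpha$, then $\underline z\ge f$ on $[0,T]$.*
4. *If $\zeta_d=0$ and $\zeta_k\ge\gamma$ for all $k\ne d$, where $\gamma>0$ is a constant, then $x_d(T)\ge c\,y(T)$.*

*Proof.* 1. Put $v=z_*-\underline z$. On $[\tau,T]$, (5) and (10) give $\dot v\ge2v/z_*-Cy$. Integrating backwards gives $v\le C\omega$, and (13) bounds $\Lambda$. Then $-\dot y/y=\kappa+O(\omega)$ and $\nu-C\omega\le\psi_{ik}\le C$, which give the other claims.

2\. Let $S=Z(y)^2-(\underline z^+)^2$. We have $-\dot y\ge g(y)y\underline z^+$. Wherever $Z(y)>0$, formulas (7), (10) and Lemma 1(1) give

$$\dot S\ge2\underline z^+\big[F(y,Z)-F(y,\underline z^+)\big]=\rho S,\qquad\rho=\underline z^+\Big(g(y)+\frac{2\ell}{Z+\underline z^+}\Big).\tag{14}$$

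Here $C\ge\rho\ge\nu\underline z^+/z_*\ge\nu-C\omega$. If $S(t)>0$, then (14) holds on all of $[t,T]$. Since $S(T)\le z_*^2$, we get $S(t)\le Ce^{-\nu(T-t)}$. On $[0,\tau]$ this is at most $C_1e^{-\nu T}$, and Lemma 1(2) gives

$$(\underline z^+)^2\ge x_b-\theta .$$

Before time $\min\{s_0,1\}$, the floor $f$ ensures $\dot x_b\ge t/64$. Hence $s_0\le16\sqrt\theta$. After $s_0$, and while $y>1/4$, we have $\dot x_b\ge\frac18\sqrt{x_b-\theta}$. Therefore

$$\underline z\ge\sqrt{x_b-\theta}\ge\sqrt\theta+(t-s_0)/16\ge t/16\ge f.$$

Once $y\le1/4$, use (11).

3\. We may assume $s_0>0$, so $\xi_b<2\theta$. There is then a constant $s_1\in(0,1]$ such that $y-x_i\ge\alpha/2$ on $[0,s_1]$ for all $i$. On this interval the right side of (10) can be lowered by $\alpha$.

On $[s_0,s_1]$ we have $Z(y)>0$ and $\underline z\geq t/32$, so (14) improves to $\dot S\ge\rho S+\alpha t/16$. As $S(s_1)\le\theta$, it follows that $S(s_0)\le\theta-c$. Thus $\underline z(s_0)$ exceeds a positive constant. Since $z$ is Lipschitz and $s_0$ is small, $\underline z\ge f$ on $[0,s_0]$.

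4\. On a final interval of constant length, $z_k-z_d\ge\gamma/2$ for $k\ne d$. There $\dot x_d\ge-Cx_d+c(y-x_d)$. Integrate, using $y\ge y(T)$. ∎

### The change of majority

Consider a later reign, with $\eta=1-\xi_a$ small. From now on $k$ denotes a third party, different from $a$ and $b$. Set

$$w=\sum_kx_k,\qquad P=\sum_k(z_a-z_k)^+,\qquad R=z_a(0).$$

The number $R$ is the mismatch we must eliminate: when a reign begins, the old and new winners must have the same value.

**Lemma 4.**

1. *$P\le Ce^{-\nu(T-t)}$, $\;w\le y(\eta+Ce^{-\nu(T-t)})$, and $\tilde x=x$. Moreover $z_k-z_a\ge\gamma$ on $[0,1]$, for a constant $\gamma\in(0,1/2]$.*
2. *If $R<0$, then $\xi_b<2\theta$. If $R\ge0$, then $\underline z\ge f$ on $[0,T]$ and*
$$\delta\le C\eta+Ce^{-\kappa T}\big(e^{-\ell T/4}+e^{-\kappa T/2}\big).$$

*Proof.* 1. In (12) with $i=a$, the integrand is nonpositive up to time $T-\sqrt T$. By Lemma 3(1),

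$$P\le Ce^{-\nu(T-t)}\big(\Lambda_0+e^{\nu\sqrt T-\kappa(T-\sqrt T)}\big)\le Ce^{-\nu(T-t)}.$$

By (9), $\frac d{dt}\log(x_a/y)\ge-4P$, and initially $x_a/y\ge1-\eta$. This gives the bound on $w$. In particular $w\le y/4$ up to time $T-\sqrt T$, so $\tilde x=x$.

On $[0,2]$ we have $x_a-x_k\ge y/2\ge c$. For $t\le1$, this interval contributes at least a positive constant to $z_k-z_a$ in (12). The negative contributions are $O(e^{-\nu T})$, as in the bound on $P$.

2\. If $R<0$, then $s_0>0$ by Lemma 3(2), which is the first claim. If $R\ge0$, note that $x_a-x_b\ge1/2$ on $[0,s_0]$. So $\dot z_a\ge\ell z_a+1$ and $\underline z=z_a\ge t\ge f$ there.

Put $s_*=0$ if $R\ge0$, and $s_*=s_0$ otherwise. In both cases the constraints are inactive on $[s_*,T]$. Let

$$\beta=w+yP\le C\big(\eta e^{-\kappa t}+e^{-\kappa T-\ell(T-t)}\big).$$

Since $y$, $P$ and $|z_k-z_a|$ are $O(\omega)$, on $[s_*,T]$ we have

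$$\dot y=-g(y)yz_a+O(\beta\omega),\qquad y\dot z_a=yF(y,z_a)+O(\beta\omega).\tag{15}$$

By (6), the function $E=\frac12yz_a^2-K(y)$ satisfies

$$\dot E=\ell yz_a(z_a-Z(y))+O(\beta\omega).$$

The first term is nonnegative when $E>0$ and nonpositive when $E<0$. Hence

$$E(t)^\pm\le E(t')^\pm+C\int_t^{t'}\beta\omega\qquad(s_*\le t\le t'\le T).\tag{16}$$

For $R\ge0$, take $t=0$ and $t'=3T/4$. We have $E(0)\ge-K(y(0))\ge\delta-C\eta$. By Lemma 1(1), $E(t')\le\frac12y(z_*^2-Z^2)\le Cy(t')^2$. The last claim follows. ∎

Lemma 4 is enough when $\epsilon$ is bounded away from zero. For small $\epsilon$ we need errors proportional to $\epsilon$.

Put $\bar\eta=\eta+e^{-\kappa T}+\delta$ and $\zeta'_k=z_k(0)-R$. Let $h_{\rm out}$ be $1-H$ at time $T$. Let $h_{\rm in}$ be $1-H$ at the point $x=\xi$, $V_a=V_b=0$, $V_k=-\zeta'_k$. Define

$$\Gamma=h_{\rm in}-e^{-\ell T}h_{\rm out}-\delta .$$

**Lemma 5.** *If $\epsilon$ is below a suitable constant, then $\zeta'_k\le4/3<z_*$ and $\eta/10\le h_{\rm in}\le2\eta$. Moreover*

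$$\Gamma\ge-C\epsilon\bar\eta\quad\text{if }R\ge0,\qquad\Gamma\le C\epsilon\bar\eta\quad\text{if }R<0 .$$

*Proof. Step 1: the initial deficit.* Let $Q=2z_k-z_a$. Since $g_j=1+O(\epsilon)$ and $\ell=O(\epsilon)$, on $[s_*,T]$ we have

$$2\dot z_k\ge-4x_b+z_k^2+(z_k-z_a)^2-P^2-C\epsilon,\qquad\dot z_a\le2(x_a-x_b)+\tfrac12z_a^2+P^2+C\epsilon .$$

Thus $\dot Q\ge\frac12Q^2-2-2P^2-C\epsilon$. If $Q(s_*)\ge5/2$, then $\dot Q\ge1$ up to time $T/2$, contradicting $Q\le2z_*$. So $z_k-z_a<5/4$ at $s_*$, and $\zeta'_k\le5/4+Cs_0\le4/3$. Also $z_*\to2$ as $\epsilon\to0$.

By (12), the sum of $(\zeta'_k-\zeta'_j)^+$ over third parties $j$ is at most $Ce^{-\nu T}+C\sup w\le C\bar\eta$. At the point defining $h_{\rm in}$, therefore,

$$0\le H-|\xi|^2\le\eta\big(\tfrac{16}9(1+\epsilon)+C\bar\eta^2\big),\qquad2\eta(1-\eta)\le1-|\xi|^2\le2\eta,$$

where $|\cdot|$ is the Euclidean norm. This bounds $h_{\rm in}$.

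*Step 2: the energy on $[s_*,T]$.* Here $\beta\le C\bar\eta$. Since $|E(T)|\le Cy(T)$, (16) gives $|E|\le C\bar\eta$. Introduce the energy of the two-party orbit,

$$H_0(y)=(1-y)^2+y^2+g(y)K(y).$$

It satisfies $H_0(0)=1$, $H_0(1)=1-(1+\epsilon)\delta$ and $H_0'=2\epsilon K-\ell Z=O(\epsilon)$.

Up to errors $O(\bar\eta\omega)$, we have $e_b=\frac12yz_a^2$ and $|x|^2=(1-y)^2+y^2$. Also $\sum_{j\ne b}e_j\le\frac12(yP^2+w\Lambda^2)=O(\bar\eta\omega)$. So $\tilde H=H-H_0(y)$ equals $g(y)E+O(\bar\eta\omega)$. By (3) and (15),

$$\dot{\tilde H}=\ell g(y)yz_a(z_a-Z)+2\epsilon\dot yE+O(\epsilon\bar\eta\omega).$$

The middle term is $O(\epsilon\bar\eta\omega)$ too. For the first, use the identity

$$yz_a(z_a-Z)=E+\tfrac12y(z_a-Z)^2-K(y)^- .$$

The negative part $K^-$ is at most $\delta$ and vanishes for $y\le1/2$, so it is $O(\bar\eta\omega)$. Moreover $y|z_a^2-Z^2|\le2|E|+2\delta\le C\bar\eta$. Where $y>1/4$ we have $\omega\ge c$. Where $y\le1/4$ we have $Z\ge c$ and $|z_a-Z|\le C\omega$. In both cases $y(z_a-Z)^2=O(\bar\eta\omega)$. Hence

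$$\dot{\tilde H}=\ell\tilde H+O(\epsilon\bar\eta\omega).$$

Integrate, and use that $s_*\le1$ and that $1-y(s_*)$, $y(T)$ and $h_{\rm out}$ are $O(\bar\eta)$. The result is

$$1-H(s_*)=\delta+e^{-\ell T}h_{\rm out}+O(\epsilon\bar\eta).\tag{17}$$

*Step 3: the mismatch.* Let $H^b(x,z)$ be $H$ with the terms describing departures from $b$ removed. It equals $H$ when $\underline z\ge0$, and it is nondecreasing when a common constant is added to all $z_i$. Also $1-h_{\rm in}=H^b(\xi,z(0)-R\mathbf 1)$. If $R\ge0$, then $H(0)\ge1-h_{\rm in}$, and (17) gives the claim.

Suppose $R<0$. Since $z_a(s_0)\ge0$, on $[0,s_0]$ we have $|z_a|\le Cs_0$ and $z_k\ge\gamma-Cs_0\ge f$. There (8)–(9) has the Hamiltonian form used for (3), with $H^b$ in place of $H$, plus a nonnegative flow from $a$ to $b$.

With the mobilities frozen, $\partial_{x_a}H^b\ge2x_a\ge2x_b=\partial_{x_b}H^b$. So the extra flow contributes a nonpositive term to $\dot H^b$. The terms in (3) are at most $C\epsilon(z_a^2+w)\le C\epsilon\bar\eta$, because $s_0^2\le256\theta\le C\bar\eta$. Thus

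$$H(s_0)\le H^b(\xi,z(0))+C\epsilon\bar\eta\le1-h_{\rm in}+C\epsilon\bar\eta,$$

and (17) applies again. ∎

### Proof of Theorem 2

*Parameters.* We choose, in this order, a large $M$, a small $\epsilon_0$, a large $\bar T$ and a small $c_\alpha$, all depending only on $\alpha$. By Lemma 1, $0<\delta\le Cc_\alpha\epsilon$, while $1-e^{-\ell\bar T}\ge c\epsilon$. For small $c_\alpha$, the intermediate value theorem therefore gives $T_*\ge\bar T$ such that

$$\delta=h_*(1-e^{-\ell T_*}),\qquad h_*=e^{-\kappa T_*}.\tag{18}$$

Put $T^\pm=T_*\pm M$.

*A fixed point.* Reign $n$ has winner $b=a_n$ and, for $n\ge1$, outgoing party $a=a_{n-1}$. Its unknowns are:

* a length $T_n\in[T^-,T^+]$;
* an admissible vector $\zeta^n$ with $\zeta^n_{a_{n+1}}=0$;
* a path $x^n:[0,T^+]\to\Delta$ with the Lipschitz bound of Lemma 2 and $x^n_{a_n}\ge3/4$ on $[\tau,T^+]$.

The product of these sets over $n$ is nonempty, convex and compact in the product topology.

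Given a point of it, solve (8) in each reign to obtain $z^n$ and, for $n\geq1$, the mismatch $R_n$. Let $h_n$ be $1-H$ evaluated at the shares $x^n(T_n)$ and gaps $\zeta^n$. If $\epsilon>\epsilon_0$, set $\Theta_n=R_{n+1}$. Otherwise let $\Theta_n$ be the projection of $R_{n+1}$ onto $[h_n-4h_*,\,h_n-h_*/4]$. Update the unknowns as follows:

* The new $x^n$ solves (9), driven by $z^n$, starting from $x^{n-1}(T_{n-1})$, or from $\xi$ if $n=0$. It is constant after $T_n$.
* For $k\ne a_n,a_{n+1}$, the new $\zeta^n_k$ is the projection of $z^{n+1}_k(0)-R_{n+1}$ onto $[0,z_*]$.
* The new $T_n$ is the projection of $T_n+\Theta_n$ onto $[T^-,T^+]$.

The new $\zeta^n$ has $\Lambda\le z_*+\Lambda(z^{n+1}(0))$, so by Lemma 2 this maps the product into itself. Each new coordinate depends continuously on finitely many old ones, by Gronwall's inequality. (A small change of $T_n$ alters the switch in $\tilde x$ only on a short interval.) The Schauder–Tychonoff theorem gives a fixed point.

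At the fixed point, each reign solves (8)–(9). By Lemma 3(1), reign $n+1$ starts with $\eta\asymp e^{-\kappa T_n}$, so Lemma 4 applies to it. Thus $\zeta^n_k\ge\gamma$ for $k\neq a_n,a_{n+1}$. By Lemma 3(4), reign $n+1$ starts with $\xi_b\ge ce^{-\kappa T_n}$. We now show that every mismatch vanishes.

*The case $\epsilon>\epsilon_0$.* Here $\ell\ge c\epsilon_0$, so $h_*/2\le\delta\le h_*$ for large $\bar T$. Let $o(1)$ denote a quantity tending to zero as $\bar T\to\infty$, with $M$ and $\epsilon_0$ fixed.

If $R_{n+1}>0$, then $T_n=T^+$, and Lemma 4(2) gives $1/2\le Ce^{-\kappa M}+o(1)$. If $R_{n+1}<0$, then $T_n=T^-$, and the same lemma gives $ce^{\kappa M}\le8+o(1)$. Both are false for large $M$ and $\bar T$.

*The case $\epsilon\le\epsilon_0$.* By Lemmas 4 and 5, the projection defining $\zeta^n$ is inactive. So $h_n$ is both $h_{\rm out}$ for reign $n$ and $h_{\rm in}$ for reign $n+1$. In particular $h_n\asymp e^{-\kappa T_n}$.

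If $\Theta_n>0$, then $T_n=T^+$ and $h_n>h_*/4$. If $\Theta_n<0$, then $T_n=T^-$ and $h_n<4h_*$. Both are impossible for large $M$. Hence $\Theta_n=0$ for every $n$. This gives $h_*/4\le h_n\le4h_*$, and so $\bar\eta\le Ch_*$ in every later reign.

Since $T_*/2\le T_{n+1}\le2T_*$, (18) implies

$$\delta/2\le h_*(1-e^{-\ell T_{n+1}})\le2\delta .$$

If $R_{n+1}>0$, then $\Theta_n=0$ forces $h_n=h_*/4\le h_{n+1}$, so reign $n+1$ has $\Gamma\le-\delta/2$. If $R_{n+1}<0$, it forces $h_n=4h_*\ge h_{n+1}$, so $\Gamma\ge\delta$. In either case Lemma 5 gives $\delta\le C\epsilon h_*$. But

$$\delta/h_*=1-e^{-\ell T_*}\ge\tfrac12\min\{1,c\epsilon\bar T\},$$

which is a contradiction for small $\epsilon_0$ and large $\bar T$.

*Gluing.* All $R_n$ vanish. By Lemmas 3(3) and 4, the constraints are inactive in every reign. With the convention $z^n_{a_n}=0$, we have $z^n(T_n)=z^{n+1}(0)$, since $\gamma\le z^{n+1}_k(0)\le z_*$ for third parties. The reigns therefore join into a bounded solution of the closed system, hence an equilibrium.

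Properties (a)–(c) follow from the choice of $T_n$, Lemma 3(1) and Lemma 4(1). For a periodic itinerary, repeat the construction with $n$ taken modulo the period and no opening reign.

*Entropy.* Fix $a_0$ and $\xi$. For each of the $(q-1)^n$ choices of $a_1,\dots,a_n$, take a corresponding equilibrium and restart it at its time $t_1$. Suppose two of these, $x$ and $x'$, differ by at most $1/8$ in every coordinate on $[0,nT^+]$.

List in chronological order the parties with $x_i(t)>5/8$, deleting consecutive repetitions. A party listed at time $t$ has $x'_i(t)>1/2$, and any party with $x'_i(t)\ge7/8$ is listed. By (b) and (c), the list begins with $a'_0,\dots,a'_n$. For the same reason it begins with $a_0,\dots,a_n$, so the two choices agree. The $(q-1)^n$ orbits are thus $(nT^+,1/8)$-separated, which gives the entropy bound. ∎

### Proof of Theorem 3

Return to the original units. For an integer $r\ge2$, put

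$$\mu^{(r)}=\mu\Big(1+\epsilon-\frac\epsilon r\Big),\qquad\epsilon^{(r)}=\frac{\epsilon}{r+\epsilon(r-1)}\le\frac1r .$$

Then $\mu^{(r)}(1+\epsilon^{(r)}-2\epsilon^{(r)}X)=\mu(1+\epsilon-2\epsilon X/r)$. Let $(X,W)$ be an equilibrium of the $p$-party game with parameters $(\lambda,\mu^{(r)},\epsilon^{(r)})$. For each party $i$ in bloc $B$, set

$$x_i=X_B/r,\qquad V_i=\big(W_B+(1-r)/\lambda\big)/r .$$

Substitution shows that this solves (1) for the $pr$ parties in the blocs.

Give any remaining parties share zero and a common value $V_0$ solving

$$\dot V_0=\lambda V_0+1-\tfrac12\sum_{j\text{ in a bloc}}\mu_j[(V_j-V_0)^+]^2 .$$

By comparison, the backward solution with $V_0(t')=-1/\lambda$ lies between $-1/\lambda$ and $\min_jV_j$. Letting $t'\to\infty$ gives a solution on $[0,\infty)$ with the same bounds, so nobody joins these parties. The right side has slope at least $\lambda$ in $V_0$. The bounded solution is therefore unique, and it is periodic when the data are. This embeds the equilibria of the $p$-party game among those of the $q$-party game.

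It remains to choose $r$. The index of the reduced game is

$$\chi^{(r)}=\frac{\chi}{r\,(r+\epsilon(r-1))}\in\Big[\frac\chi{2r^2},\frac\chi{r^2}\Big].$$

Write $c=c_{1/8}$. By (2), there is an absolute $r_0$ such that Theorem 2 applies to the reduced game whenever $r\ge r_0$ and $4-3c\le\chi^{(r)}\le4-c$.

Take the least $r$ with $\chi^{(r)}\le4-c$. Then $r\ge\sqrt{\chi/8}$. Also $\chi^{(r)}/\chi^{(r-1)}\to1$ as $r\to\infty$, uniformly in $\epsilon$. For $\chi$ above an absolute constant, it follows that $r\ge r_0$ and $\chi^{(r)}\ge4-3c\ge1$. In particular $r\le\sqrt\chi$, so three blocs fit among the $q$ parties. The separated orbits of Theorem 2 remain separated, by $1/(8r)$, and the entropy is positive. ∎
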